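# Directed Cyclic Graphs, Stability, and the Identification of Non-Recursive Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive linear structural equation model with uncorrelated errors is determined by its graph and its covariance matrix. This fails for every cyclic graph. We prove that it is restored by assuming that the feedback is stable, meaning that equilibrium is reached whatever the timing of the responses. The stable models on a directed graph are globally identified if and only if no two variables are direct causes of each other. The result needs no instruments, genericity, sparsity or non-normality, and the cycles may overlap in any way. We also interpret absent edges as testable constraints, allow latent common causes within blocks of variables, relate the models to undirected graphs, and estimate them in polynomial time from polynomially many observations. Finally, we extend the identification theorem to non-linear equations with additive errors whose tails are like those of a normal distribution.

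## 1. Introduction

A directed acyclic graph (DAG) is useful for prediction because the graph and the observed distribution together determine the effect of any manipulation. Spirtes (1993) asked for a comparable theory of cyclic graphs. He showed that d-separation gives the independencies entailed by a non-recursive linear model, and explained what its coefficients say about manipulations. Richardson (1996) then gave a search procedure. But the coefficients of a non-recursive model are not regression coefficients (Haavelmo 1943), so even someone who knows the graph may be unable to predict a manipulation.

The usual remedy is an instrumental variable. Criteria such as the half-trek criterion (Foygel, Draisma and Drton 2012) apply this idea to one equation after another, and give identification for almost all parameter values. If every variable is an ancestor of every other, there is no instrument with which to begin. Drton, Foygel and Sullivant (2011) proved that no cyclic graph is globally identifiable, and that a single cycle of length at least three generically admits two solutions. Améndola et al. (2020) showed that graphs without two-cycles have the expected dimension, so the number of solutions is generically finite. That number can be exponential. The same multiplicity occurs in structural vector autoregressions (Rubio-Ramírez, Waggoner and Zha 2010; Bacchiocchi and Kitagawa 2022).

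These results count every solution of the equations. Yet a non-recursive model is meant to describe a process that has settled down (Fisher 1970). Our principal result is that, on any graph without two-cycles, at most one solution is stable.

The closest earlier result that we know concerns a graph consisting of one cycle (*Causal effect identifiability*, 2026, Appendix F). Lacerda et al. (2008) used stability to choose among equivalent models with non-normal errors and disjoint cycles. In both cases the competing models have reciprocal loop gains, a fact that does not settle the case of overlapping cycles. For a different family, Lyapunov models with known noise covariance, Dettling et al. (2023) found that two-cycles are the only obstacle to identification.

## 2. Linear Models and Stability

Let $G$ be a directed graph on $\{1,\dots,n\}$ with no edge from a vertex to itself. If $j\to i$, then $j$ is a **parent** of $i$ and $i$ is a **child** of $j$. A **two-cycle** is a pair of edges $i\to j$ and $j\to i$. The graph is **simple** if it has no two-cycle. A **tournament** is a simple graph in which every two vertices are adjacent.

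Following Spirtes, we call a linear model an **LCT**. An LCT with graph $G$ is a system

$$X=BX+\varepsilon,$$

where $I-B$ is invertible and $B_{ij}=0$ unless $j\to i$. The coefficient of an edge may be zero. The errors have mean zero and covariance matrix $\Omega$. Except where we say otherwise, $\Omega$ is diagonal with positive entries $\omega_i$. The covariance matrix $\Sigma$ of $X$ has inverse

$$K=(I-B)^T\Omega^{-1}(I-B).$$

A **manipulation** replaces the equations of some variables by constants.

To regard the equations as a process, hold the errors fixed and let the variables take turns responding to their parents, possibly to values that are out of date. A **schedule** specifies the turns and the delays. Each variable must respond infinitely often, and the delays must be bounded. Write $|B|$ for the matrix of absolute values and $\rho$ for the spectral radius.

**Convergence Theorem** (Chazan and Miranker 1969): The process converges to the solution of the equations for every schedule and every starting point if and only if $\rho(|B|)<1$.

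We call an LCT **stable** if $\rho(|B|)<1$. Equivalently, the sums over directed walks that give the total effects converge absolutely. Stability survives manipulations and changes of units. Every recursive LCT is stable, however large its coefficients. If the coefficients are non-negative, or the cycles are disjoint, stability is the familiar condition $\rho(B)<1$.

A stable LCT is **$M$-bounded** if every row sum of $(I-|B|)^{-1}$ is at most $M$ and every $\omega_i$ lies in $[1/M,M]$. Each stable LCT is $M$-bounded for some $M$. When two models are compared, tildes mark the second.

## 3. Stable LCTs and Cyclic Graphs

Consider the following LCT, with $a>0$ and unit error variances:

$$X_1=-aX_3+\varepsilon_1,\qquad X_2=-aX_1+\varepsilon_2,\qquad X_3=-aX_2+\varepsilon_3 .$$

The diagonal entries of $K$ are $1+a^2$ and the others are $a$. The same $K$ results from coefficients $-1/a$ and error variances $1/a^2$. When $a=1/2$, one model predicts that raising $X_1$ by a unit lowers $X_2$ by one half, and the other predicts that it lowers $X_2$ by two. With $m$ disjoint triangles there are $2^m$ competing models. Exactly one is stable. The uniqueness is general.

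**Stable Identification Theorem 1:** Distinct stable LCTs with graph $G$ always have distinct covariance matrices if and only if $G$ is simple. If $G$ is simple, any two $M$-bounded stable LCTs with graph $G$ satisfy

$$\sum_{i,j}|B_{ij}-\tilde B_{ij}|+\sum_i|\omega_i-\tilde\omega_i|\;\le\;2M^5\sum_{i,j}|K_{ij}-\tilde K_{ij}|.$$

**Stable Identification Theorem 2:** If two distinct stable LCTs, with any graphs, have the same covariance matrix, then there are vertices $i\ne j$ such that

$$B_{ij}/\omega_i>\tilde B_{ij}/\tilde\omega_i\quad\text{and}\quad B_{ji}/\omega_j<\tilde B_{ji}/\tilde\omega_j .$$

The constant in Theorem 1 does not otherwise depend on the graph or its size. Theorem 2 says that any ambiguity among stable models involves trading the direct effect of one variable on another against the reverse effect. It also applies to graphs with two-cycles. If one of the two equations in each two-cycle is identified, for example by instruments, then so is its error variance, and Theorem 2 identifies the entire model.

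Complete proofs are in the Appendix. To see why the theorems hold, put $\Theta=\Omega^{-1}$ and $C=\Theta B$, so that

$$K=(\Theta-C-C^T)+B^T\Theta B. \tag{1}$$

In a simple graph $\Theta$, $C$ and $C^T$ occupy different entries, so the first term determines the model. The second term is produced by common children. Given two stable models, we construct a norm whose row weights come from one and whose column weights come from the other. In that norm the second term changes by strictly less than the first, so the changes cannot cancel.

The triangle shows that the bound $1$ on $\rho(|B|)$ cannot be raised. Nor can $|B|$ be replaced by $B$. Example 1 in the Appendix gives two LCTs on one simple graph with the same covariance matrix, both of which converge under simultaneous updating, before and after any manipulation.

Spirtes, following Whittaker (1990), observed that an absent edge in a cyclic graph need not entail any conditional independence. In stable models on simple graphs, each non-adjacent pair nevertheless contributes exactly one equality constraint.

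**Theorem 3:** For a tournament $T$, the covariance matrices of the stable LCTs with graph $T$ form an open set $\mathcal O_T$. The coefficients $\beta^T_{ij}(\Sigma)$ and the error variances are real-analytic coordinates on $\mathcal O_T$. If $G$ is a subgraph of $T$, then $\Sigma$ comes from a stable LCT with graph $G$ if and only if $\Sigma\in\mathcal O_T$ and $\beta^T_{ij}(\Sigma)=0$ for each edge $j\to i$ of $T$ that is absent from $G$.

When $T$ is acyclic, the $\beta^T_{ij}$ are the coefficients in the regression of each variable on its predecessors, and for normal distributions the constraints are the Markov Condition. For any simple $G$, the stable model is a smooth embedded manifold. With normal errors, standard likelihood theory therefore applies at every parameter value. The likelihood ratio statistic against the unrestricted model is asymptotically chi-square, with one degree of freedom for each non-adjacent pair.

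## 4. Stable LCTs and Latent Variables

Latent common causes make the errors correlated. Some restriction on them is necessary, since they can destroy identification even in recursive models (Drton, Foygel and Sullivant 2011). The next theorem allows confounding of any strength within blocks of variables.

**Theorem 4:** Suppose that the vertices of $G$ are partitioned into blocks, that no edge joins two vertices in the same block, and that all edges between any two given blocks point the same way. Among stable LCTs with graph $G$ in which $\Omega$ is positive definite and block diagonal, $\Sigma$ determines $B$ and $\Omega$.

The blocks need not be ordered, as they must be in a chain graph. There can be any number of directed cycles through three or more of them.

## 5. Stable LCTs and Undirected Graphs

An undirected graph describes a normal distribution by regressing each variable on all the others. The coefficients are $R_{ij}=-K_{ij}/K_{ii}$ for $i\neq j$, and we put $R_{ii}=0$. The matrix $\Sigma$ is **walk-summable** if $\rho(|R|)<1$ (Malioutov, Johnson and Willsky 2006). This is the stability condition for the undirected account of feedback.

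**Theorem 5:** If $\Sigma$ is walk-summable, then for every tournament $T$ there is exactly one stable LCT with graph $T$ and covariance matrix $\Sigma$.

The Cholesky decomposition supplies one recursive explanation of $\Sigma$ for each of the $n!$ orders of the variables. Theorem 5 supplies one stable explanation for each of the $2^{n(n-1)/2}$ tournaments.

It also shows that the background knowledge used in Theorem 1 cannot simply be reduced. One must exclude a direction of direct influence for each pair of variables. A walk-summable $\Sigma$ refutes no such list of exclusions. If the direction of a single pair is left open, reversing that edge gives a second stable model, which differs from the first unless the coefficient of the edge is zero.

## 6. Estimating Stable LCTs

Likelihood maximization in cyclic models is carried out by local search (Drton, Fox and Wang 2019), which need not find the stable solution. The following guarantee is global, and places no bound on the number of parents or cycles.

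**Theorem 6:** There is an algorithm that takes a simple graph $G$, a positive integer $M$, a rational $\alpha\in(0,1)$ and a rational matrix $\hat K$, runs in time polynomial in $M$, $1/\alpha$ and the length of the input, and has the following property. If $\hat K$ is entrywise within $\alpha/(64n^3M^7)$ of the inverse covariance matrix of an $M$-bounded stable LCT with graph $G$, then the algorithm returns its coefficients and error variances with total absolute error at most $\alpha$.

If also $E\varepsilon_i^4\le M\omega_i^2$ for all $i$, this accuracy is attained with probability $1-p$ from a number of independent observations polynomial in $n$, $M$, $1/\alpha$ and $1/p$.

The algorithm solves one linear program from the hierarchy of Sherali and Adams (1990). It works because each step in the proof of Theorem 1 involves at most six unknowns. The general method of turning such proofs into estimators is surveyed by Raghavendra, Schramm and Steurer (2018). The polynomial has high degree, and we do not claim that the algorithm is practical.

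It is enough to know a tournament containing the true graph. If the non-zero coefficients exceed $2\alpha$ in absolute value, keeping the estimates that exceed $\alpha$ in absolute value recovers the graph. No faithfulness assumption is needed.

## 7. Stable Non-Linear Models

Spirtes asked whether his theory extends to non-linear equations. The d-separation theorem does not, because the Jacobian need not factor (Spirtes 1995). Identification does extend, because for this purpose the Jacobian need only be bounded away from zero and infinity.

An **additive model** with graph $G$ is a system

$$X_i=f_i(X)+\varepsilon_i$$

with independent errors, in which $f_i$ depends only on the parents of $i$. It is **stable** if there is a non-negative matrix $L$, with $\rho(L)<1$ and $L_{ij}=0$ unless $j\to i$, such that

$$|f_i(x)-f_i(y)|\le\sum_jL_{ij}|x_j-y_j|\quad\text{for all }i,x,y.$$

An error is **regular** if it has a density $e^{-h}$, where $h'$ is Lipschitz and $t\,h'(t)\ge ct^2-1/c$ for some $c>0$ and all $t$. A normal variable is regular. So is the sum of a normal variable and any independent bounded variable.

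**Stable Identification Theorem 7:** Suppose that two stable additive models with regular errors have the same simple graph and the same distribution. Then for each $i$, $f_i-\tilde f_i$ is a constant $d_i$, and $\tilde\varepsilon_i$ is distributed as $\varepsilon_i+d_i$. Hence the models agree about every manipulation.

Both the functions and the error distributions are unknown. Mooij et al. (2011) obtained generic identification for two variables with normal errors by exploiting non-linearity. Theorem 7 assumes the graph, but holds for any number of variables and has no exceptional functions. Its proof uses the tails of the distribution and gives no rate of estimation. Example 2 in the Appendix shows that the conclusion can fail, for arbitrarily weak feedback, if errors may enter the equations in an unrestricted way.

## 8. Some Open Questions

1. Which patterns of correlated errors permit global identification of stable LCTs? An answer must contain both Theorem 4 and the acyclic criterion of Drton, Foygel and Sullivant.

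2. Is there a practical estimator with the guarantee of Theorem 6?

3. Does Theorem 7 hold for all positive error densities?

## Appendix

Inequalities between vectors are coordinatewise, $\mathbf 1$ is the vector of ones, and $e_i$ is the $i$th unit vector. We write $\theta_i=1/\omega_i$, $\Delta\Theta=\Theta-\tilde\Theta$, $\Delta C=C-\tilde C$, and similarly for other quantities.

**Lemma 1:** Let $L$ be a non-negative square matrix.

(i) If $\rho(L)<1$, then $w=(I-L)^{-1}\mathbf 1$ satisfies $w\ge\mathbf 1$ and $Lw=w-\mathbf 1\le(1-1/M)w$ for any $M\ge\max_i w_i$.

(ii) If $Lw\le\gamma w$ for a positive vector $w$, then $\rho(L)\le\gamma$.

(iii) If $\rho(L)<1$ and real vectors $m,u$ satisfy $m\le L^Tm+u$, then $m\le(I-L^T)^{-1}u$.

**Proof.** Parts (i) and (iii) follow from $(I-L)^{-1}=I+L+L^2+\cdots$, whose terms are non-negative. In (ii), $L$ has operator norm at most $\gamma$ for the norm $|x|_w=\max_i|x_i|/w_i$. ∴

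Say that two LCTs are **non-cancelling** if, for all $i$ and $j$,

$$|\Delta\Theta_{ij}-\Delta C_{ij}-\Delta C_{ji}|=|\Delta\Theta_{ij}|+|\Delta C_{ij}|+|\Delta C_{ji}|.$$

In this definition and the next lemma the error covariance matrices may be any positive definite matrices.

**Lemma 2:** Let two LCTs be non-cancelling, and suppose that $|B|w\le\gamma w$ and $|\tilde B|\tilde w\le\gamma\tilde w$, where $w,\tilde w$ are positive and $\gamma<1$. Put

$$\|P\|=\sum_{i,j}w_i|P_{ij}|\tilde w_j,\qquad N=\|\Delta\Theta\|+\|\Delta C\|+\|\Delta C^T\|.$$

Then $\|K-\tilde K\|\ge(1-\gamma)N$. In particular, non-cancelling stable LCTs with the same covariance matrix have the same $B$ and $\Omega$.

**Proof.** We have

$$B^T\Delta C=B^T\Theta B-B^T\tilde\Theta\tilde B,\qquad \Delta C^T\tilde B=B^T\Theta\tilde B-\tilde B^T\tilde\Theta\tilde B.$$

Adding these equations and using (1) gives

$$K-\tilde K=(\Delta\Theta-\Delta C-\Delta C^T)+(B^T\Delta C+\Delta C^T\tilde B-B^T\Delta\Theta\,\tilde B). \tag{2}$$

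The first bracket has norm $N$, because the models are non-cancelling. For any matrix $P$,

$$\|B^TP\|\le\sum_{k,j}\Big(\sum_i|B_{ki}|w_i\Big)|P_{kj}|\tilde w_j\le\gamma\|P\|,$$

$$\|P\tilde B\|\le\sum_{i,k}w_i|P_{ik}|\Big(\sum_j|\tilde B_{kj}|\tilde w_j\Big)\le\gamma\|P\|.$$

So the second bracket has norm at most $\gamma\|\Delta C\|+\gamma\|\Delta C^T\|+\gamma^2\|\Delta\Theta\|\le\gamma N$. This proves the inequality.

For stable models, Lemma 1 supplies $w$, $\tilde w$ and $\gamma$. If $K=\tilde K$, then $N=0$, so $\Theta=\tilde\Theta$ and $B=\Theta^{-1}C=\tilde B$. ∴

**Lemma 3:** If $\theta_i,\tilde\theta_i\ge1/M$, then

$$|\Delta\omega_i|\le M^2|\Delta\theta_i|,\qquad |\Delta B_{ij}|\le M\big(|\Delta C_{ij}|+|\tilde B_{ij}||\Delta\theta_i|\big).$$

If this holds for all $i$, the row sums of $|\tilde B|$ are at most $M$, and $w,\tilde w\ge\mathbf 1$, then $\sum_{i,j}|\Delta B_{ij}|+\sum_i|\Delta\omega_i|\le2M^2N$.

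**Proof.** Use $\Delta\omega_i=-\Delta\theta_i/(\theta_i\tilde\theta_i)$ and $\theta_i\Delta B_{ij}=\Delta C_{ij}-\tilde B_{ij}\Delta\theta_i$, and sum. ∴

**Lemma 4:** In an LCT with a simple graph in which every row sum of $|B|$ is at most $1$, we have $\theta_i\le K_{ii}$ and

$$\theta_i-\sum_j|C_{ij}|\;\ge\;K_{ii}-\sum_{j\ne i}|K_{ij}|.$$

**Proof.** By (1), $K_{ii}=\theta_i+\sum_k|C_{ki}||B_{ki}|$, which gives the first claim. For $j\ne i$, one of $C_{ij}$ and $C_{ji}$ is zero, so (1) also gives

$$|C_{ij}|+|C_{ji}|\le|K_{ij}|+\sum_k|C_{ki}||B_{kj}|.$$

Sum over $j\ne i$, use $\sum_{j\ne i}|B_{kj}|\le1-|B_{ki}|$, and cancel $\sum_k|C_{ki}|$ from both sides. The result is $\sum_j|C_{ij}|\le\sum_{j\ne i}|K_{ij}|-(K_{ii}-\theta_i)$. ∴

For a stable additive model, choose $w>0$ and $\gamma<1$ with $Lw\le\gamma w$. Then $f=(f_1,\dots,f_n)$ is a $\gamma$-contraction for $|\cdot|_w$. Put $r(x)=x-f(x)$ and $Q_s=\{x:|x|_w\le s\}$.

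**Lemma 5:** For every point $x$ and set of vertices $\mathbf S$, there is a unique $y$ that agrees with $x$ outside $\mathbf S$ and has $r_k(y)=0$ for $k\in\mathbf S$. If $s\ge|f(0)|_w/(1-\gamma)$ and $x\in Q_s$, then $y\in Q_s$.

**Proof.** Hold the coordinates outside $\mathbf S$ fixed, and replace each coordinate $k\in\mathbf S$ by $f_k$. This map is a contraction, so its iterates from $x$ converge to its unique fixed point. They stay in $Q_s$, since $|f(z)|_w\le|f(0)|_w+\gamma s\le s$ for $z\in Q_s$. ∴

We say that $y$ is obtained from $x$ by **settling** $\mathbf S$.

**Lemma 6:** If two stable additive models with regular errors have the same distribution, then

$$\Phi(x)=\sum_i\big[\tilde h_i(\tilde r_i(x))-h_i(r_i(x))\big]$$

is bounded on $\mathbb R^n$.

**Proof.** Since $f$ is a contraction, $r$ is a bi-Lipschitz bijection of $\mathbb R^n$. By change of variables for Lipschitz maps, $X=r^{-1}(\varepsilon)$ has density

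$$\exp\Big(-\sum_ih_i(r_i(x))\Big)\,|\det(I-Df(x))|$$

almost everywhere. The eigenvalues of $Df$ have modulus at most $\gamma$, so the last factor lies between $(1-\gamma)^n$ and $(1+\gamma)^n$. Similar bounds hold for the second model. Equating densities bounds $\Phi$ almost everywhere, and $\Phi$ is continuous. ∴

**Proof of Theorem 1.** Let $G$ be simple. In each entry, at most one of $\Delta\Theta$, $\Delta C$ and $\Delta C^T$ is non-zero. The models are therefore non-cancelling, and Lemma 2 gives identification.

If both are $M$-bounded, Lemma 1 gives weights in $[1,M]$ with $\gamma=1-1/M$. Then $N\le M\|\Delta K\|\le M^3\sum_{i,j}|\Delta K_{ij}|$, and Lemma 3 gives the stated bound.

Conversely, suppose that $1\to2$ and $2\to1$ are in $G$. Take $B_{21}=1/2$ and $\omega_2=3/4$, with all other coefficients $0$ and all other error variances $1$. Exchanging the roles of $1$ and $2$ gives a different stable LCT with the same covariance matrix. ∴

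**Proof of Theorem 2.** If there is no such pair, then $\Delta C_{ij}\Delta C_{ji}\ge0$ for all $i\ne j$. Since $\Delta\Theta$ is diagonal and $\Delta C$ has zero diagonal, the models are non-cancelling. By Lemma 2 they are equal. ∴

**Proof of Theorem 3.** The stable parameters $(\Theta,C)$ for $T$ form an open subset of a space of dimension $n(n+1)/2$. The map $(\Theta,C)\mapsto K$ is analytic, and is injective by Theorem 1.

At any parameter value choose $w>0$ and $\gamma<1$ with $|B|w<\gamma w$. The same inequality holds nearby. So Lemma 2, with $\tilde w=w$, gives $\|\Delta K\|\ge(1-\gamma)N$ on a neighborhood, where $N$ is a fixed norm of $(\Delta\Theta,\Delta C)$. Hence the derivative of the map is injective.

The symmetric matrices also have dimension $n(n+1)/2$. By the inverse function theorem, the map is an analytic diffeomorphism onto an open set. The maps from $(\Theta,C)$ to $(\Omega,B)$ and from $K$ to $\Sigma$ are analytic diffeomorphisms as well. Finally, the LCTs with graph $G$ are exactly the LCTs with graph $T$ in which the additional edges have coefficient zero. ∴

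**Proof of Theorem 4.** The matrix $\Theta$ is block diagonal, so $C_{ij}=\sum_k\Theta_{ik}B_{kj}$ vanishes unless some edge runs from the block of $j$ to the block of $i$. If $i$ and $j$ lie in the same block, then $\Delta C_{ij}=\Delta C_{ji}=0$. Otherwise $\Delta\Theta_{ij}=0$, and one of $\Delta C_{ij}$ and $\Delta C_{ji}$ is zero. So Lemma 2 applies. ∴

**Proof of Theorem 5.** Uniqueness follows from Theorem 1. By Lemma 1 there is $w>0$ with $\sum_{j\ne i}|K_{ij}|w_j<K_{ii}w_i$. Dividing each $X_i$ by $w_i$ preserves graphs and stability, and replaces $K_{ij}$ by $w_iK_{ij}w_j$. We may therefore assume that $K$ lies in the convex set

$$\mathcal D=\Big\{K\text{ symmetric}: K_{ii}>\sum_{j\ne i}|K_{ij}|\text{ for all }i\Big\}.$$

Let $\mathcal P$ be the open set of parameters for $T$ with $\sum_j|C_{ij}|<\theta_i$ for all $i$. These parameters are stable by Lemma 1(ii). Their inverse covariance matrices form a set $\mathcal K$ that contains $I$ and is open by Theorem 3.

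Suppose that a sequence in $\mathcal K$ converges to a point of $\mathcal D$. By Lemma 4 its parameters are bounded, and the quantities $\theta_i-\sum_j|C_{ij}|$ are eventually bounded away from zero. A subsequence of the parameters therefore converges in $\mathcal P$, and the limit matrix belongs to $\mathcal K$. Thus $\mathcal K\cap\mathcal D$ is non-empty, open and closed in the connected set $\mathcal D$, and so equals $\mathcal D$. ∴

**Proof of Theorem 6.** Tildes now mark the true model, and $\tilde w=(I-|\tilde B|)^{-1}\mathbf 1$. Put

$$\eta=\frac1{32n^3M^7\lceil1/\alpha\rceil},\qquad\delta=4nM^2\eta,\qquad\gamma=1-\frac1{2M}.$$

All that we use about $\hat K$ is that it is entrywise within $\eta$ of $\tilde K$.

*The constraints.* The unknowns are $\theta_i\in[1/M,M]$ and $w_i\in[1,M]$ for each vertex, and $B_{ij}\in[-M,M]$ for each edge. Each ranges over the multiples of $\eta$ in its interval. Write $K_{ij}=\sum_k\theta_k(I-B)_{ki}(I-B)_{kj}$, and consider

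$$-\delta\le K_{ij}-\hat K_{ij}\le\delta\quad\text{for all }i,j, \tag{3}$$

$$\sum_i|B_{ki}|w_i\le\gamma w_k\quad\text{for all }k. \tag{4}$$

Each inequality can be written as $g\ge0$, where $g$ is a sum of terms involving at most three unknowns each.

To obtain a solution, round $\tilde B$ toward zero, and round $\tilde\theta$ and $\tilde w$ upward. Each term of $K_{ij}$ changes by at most $3M^2\eta$, so (3) holds. The left side of (4) is at most $\tilde w_k-1+M\eta\le\tilde w_k-\tfrac12\le\gamma w_k$.

*The linear program.* Seek a probability distribution $\mu_{\mathbf S}$ on the values of each set $\mathbf S$ of at most six unknowns, with consistent marginals. Such a family defines a linear functional $\mathcal E$ on functions of the unknowns that agrees with expectation under $\mu_{\mathbf S}$ for functions of $\mathbf S$.

To see this, fix a base value for each unknown. Every function has a unique expansion $g=\sum_{\mathbf U}g_{\mathbf U}$, where $g_{\mathbf U}$ depends only on $\mathbf U$ and vanishes when any member of $\mathbf U$ has its base value. Put $\mathcal Eg=\sum_{|\mathbf U|\le6}\int g_{\mathbf U}\,d\mu_{\mathbf U}$. If $g$ depends only on $\mathbf S$, only subsets of $\mathbf S$ occur, and consistency gives the claimed agreement. In particular, $\mathcal E$ preserves any pointwise inequality that involves at most six unknowns in all.

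Require also that $\mathcal E[ug]\ge0$ for each constraint $g\ge0$ in (3) and (4), and each indicator $u$ of an assignment to at most three unknowns. The same then holds for every non-negative function $u$ of at most three unknowns.

These requirements form a linear program of polynomial size. It is feasible, because the point mass at the rounded true model satisfies it. The algorithm finds any feasible point and returns $\mathcal E[B_{ij}]$ and $\mathcal E[1/\theta_i]$.

*Its accuracy.* Let $P=\Delta\Theta-\Delta C-\Delta C^T$. As $G$ is simple, $P_{ij}$ involves at most two unknowns. So $u_{ij}=w_i\tilde w_j\operatorname{sign}P_{ij}$ involves at most three, and $N=\sum_{i,j}u_{ij}P_{ij}$. Multiplying (3) by the positive and negative parts of $u_{ij}$ gives

$$\big|\mathcal E[u_{ij}(K_{ij}-\tilde K_{ij})]\big|\le M^2(\delta+\eta)\le2M^2\delta.$$

Multiply entry $(i,j)$ of (2) by $u_{ij}$, apply $\mathcal E$, and sum. Each term arising from the second bracket involves at most six unknowns, so it may be bounded by its absolute value. Hence

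$$\mathcal EN\le2n^2M^2\delta+\sum_{i,j,k}\tilde w_j\,\mathcal E\Big[w_i|B_{ki}||\Delta C_{kj}|+w_i|\Delta C_{ki}||\tilde B_{kj}|+w_i|B_{ki}||\Delta\theta_k||\tilde B_{kj}|\Big].$$

In the first term, sum over $i$ using (4) multiplied by $|\Delta C_{kj}|$. In the second, sum over $j$ using $|\tilde B|\tilde w\le\gamma\tilde w$. In the third, do both, multiplying (4) by $|\Delta\theta_k|$. The triple sum is then at most

$$\gamma\,\mathcal E\|\Delta C\|+\gamma\,\mathcal E\|\Delta C^T\|+\gamma^2\,\mathcal E\|\Delta\Theta\|\le\gamma\,\mathcal EN.$$

It follows that $\mathcal EN\le4n^2M^3\delta=16n^3M^5\eta$. The inequalities summed in Lemma 3 each involve at most three unknowns, so $\mathcal E$ preserves them. The total error of the output is therefore at most $2M^2\mathcal EN\le\alpha$.

*The sample size.* Minkowski's inequality gives $EX_i^4\le M^7$. The second moment matrix $S$ of $m$ observations thus satisfies $E\|S-\tilde\Sigma\|_F^2\le n^2M^7/m$, in Frobenius norm. Also $\|\tilde K\|_2\le\operatorname{tr}\tilde K\le nM^3$, in spectral norm. If $m\ge16n^6M^{19}/(p\eta^2)$, Markov's inequality gives $\|S-\tilde\Sigma\|_2\le\eta/(4n^2M^6)$ with probability at least $1-p$. In that event

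$$\|S^{-1}-\tilde K\|_2\le2\|\tilde K\|_2^2\,\|S-\tilde\Sigma\|_2\le\eta/2.$$

Take $\hat K$ to be $S^{-1}$ with its entries rounded to the nearest multiple of $\eta$. ∴

**Proof of Theorem 7.** Put $d_i=f_i-\tilde f_i=\tilde r_i-r_i$ and $H_i(t,d)=\tilde h_i(t+d)-h_i(t)$. By Lemma 6,

$$\Phi(x)=\sum_iH_i(r_i(x),d_i(x))$$

is bounded. Changing $x_i$ alone affects only the terms of $i$ and its children. Because $G$ is simple, no child of $i$ is a parent of $i$. Hence settling the children of $i$, with or without $i$ itself, leaves $f_i$ and $d_i$ unchanged. Settling always refers to the first model. Constants in $O(1)$ depend only on the two models.

*Step 1: each $d_i$ is bounded.* For $s$ as in Lemma 5, put $m_i(s)=\max_{x\in Q_s}|\tilde h_i'(d_i(x))|$. Given $x\in Q_s$, settle $i$ and its children to obtain $y\in Q_s$. Compare $\Phi$ at $y$ and at $z=y+e_i$.

Since $\tilde h_i'$ is Lipschitz, the term of $i$ changes by

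$$H_i(1,d_i(x))-H_i(0,d_i(x))=\tilde h_i'(d_i(x))+O(1).$$

For a child $k$ of $i$,

$$r_k(y)=0,\quad|r_k(z)|\le L_{ki},\quad\tilde r_k(y)=d_k(y),\quad|\tilde r_k(z)-\tilde r_k(y)|\le\tilde L_{ki}.$$

So its term changes by at most $\tilde L_{ki}m_k(s)+O(1)$ in absolute value. Since $\Phi$ is bounded,

$$m_i(s)\le\sum_k\tilde L_{ki}m_k(s)+O(1).$$

By Lemma 1(iii), $m_i(s)$ is bounded independently of $s$. As $|\tilde h_i'(t)|\to\infty$ when $|t|\to\infty$, the range $D_i$ of $d_i$ is bounded.

*Step 2: $H_i(t,d)=O(1+|t|)$ uniformly for $d\in D_i$.* Choose $x$ with $d_i(x)=d$. Reset $x_i$ so that $r_i(x)=t$, and settle the children of $i$ to obtain $y$. At both $y$ and $y+e_i$, each child $k$ has bounded $r_k$ and bounded $d_k$, so its term is $O(1)$. Hence $H_i(t+1,d)-H_i(t,d)=O(1)$. Since $H_i$ is bounded on $[0,1]\times D_i$, the claim follows. Thus

$$\nu_i=\limsup_{|t|\to\infty}\;\sup_{d\in D_i}\frac{|H_i(t,d)|}{|t|}$$

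is finite.

*Step 3: $\nu_i=0$.* For $\zeta>0$ there is a constant $A_\zeta$ such that $|H_k(t,d)|\le(\nu_k+\zeta)|t|+A_\zeta$ for all $k$, all $t$ and all $d\in D_k$. Choose $x$ with $d_i(x)=d$, and settle $i$ and its children to obtain $y$. At $y+te_i$ we have $r_i=t$, and $|r_k|\le L_{ki}|t|$ for each child $k$. Comparing $\Phi$ at these two points gives

$$|H_i(t,d)|\le\sum_k(\nu_k+\zeta)L_{ki}|t|+nA_\zeta+O(1).$$

Take the supremum over $d$, divide by $|t|$, and let $|t|\to\infty$ and then $\zeta\to0$. We obtain $\nu\le L^T\nu$, so $\nu=0$ by Lemma 1(iii).

*Step 4: each $d_i$ is constant.* If $d<d^*$ both belong to $D_i$, regularity gives, for large positive $t$,

$$H_i(t,d^*)-H_i(t,d)=\int_{t+d}^{t+d^*}\tilde h_i'(v)\,dv\ge(d^*-d)(ct-O(1)).$$

This contradicts $\nu_i=0$.

Finally, $\tilde\varepsilon_i$ is distributed as $\tilde r_i(X)=\varepsilon_i+d_i$. The models therefore differ only by moving a constant between each function and its error. By Lemma 5, applied with the errors added to the functions, every manipulated system has a unique solution. Its distribution is the same in both models. ∴

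**Example 1: Convergence under simultaneous updating is not enough.** Take the graph $1\to2\to3\to4\to1$ with the additional edge $2\to4$. For $a>0$ consider these two LCTs.

| | First model | Second model |
|---|---|---|
| $B_{14}=B_{21}=B_{32}$ | $-a$ | $-1/a$ |
| $B_{43}$ | $1/2$ | $1/(1+a^2)$ |
| $B_{42}$ | $-a/2$ | $-a/(1+a^2)$ |
| $\omega_1,\omega_2,\omega_3,\omega_4$ | $1,\ 1,\ 2,\ 1/2$ | $a^{-2},\ a^{-2},\ 1+a^{-2},\ (1+a^2)^{-1}$ |

Expanding the squares shows that in both

$$x^TKx=(1+a^2)(x_1^2+x_2^2+x_4^2)+2a(x_1x_2+x_2x_4+x_4x_1)+(x_3-x_4)^2.$$

At $a=1$ the models coincide, and $B$ has characteristic polynomial $\lambda^4+\lambda/2+1/2$. A root with $|\lambda|\ge1$ would satisfy $|\lambda|^4=|\lambda+1|/2\le|\lambda|$. This forces $\lambda=1$, which is not a root. Every proper principal submatrix of $B$ is either nilpotent or a triangle with gain $-1/2$. So for $a\neq1$ sufficiently near $1$, the models are distinct, and every principal submatrix of either coefficient matrix has spectral radius less than $1$.

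**Example 2: Unrestricted errors can defeat identification.** Take the simple graph $W\to U\to Z\to V\to W$ with the additional edge $Z\to W$. The variables $V$ and $W$ take values in $[0,1]$. The first model is

$$V=\varepsilon_V,\qquad W=\varepsilon_W,\qquad U=W+\varepsilon_U,\qquad Z=U+\varepsilon_Z,$$

with independent errors, the first two uniform and the last two normal. For small $\tau>0$, define $S\in[0,1]$ by

$$V=S+\tau S(1-S)\sin2\pi Z. \tag{5}$$

Given $\varepsilon_U$ and $\varepsilon_Z$, the pair $(S,W)$ has density $1+\tau(1-2s)\sin2\pi(w+\varepsilon_U+\varepsilon_Z)$ on the unit square. Its integral over $w$ is $1$, so $S$ is uniform and independent of $(\varepsilon_U,\varepsilon_Z)$. The distribution function of $W$ given $(S,\varepsilon_U,\varepsilon_Z)$, evaluated at $W$, is

$$S^*=W+\frac{\tau(1-2S)}{2\pi}\big[\cos2\pi(Z-W)-\cos2\pi Z\big]. \tag{6}$$

Hence $S$, $S^*$, $\varepsilon_U$ and $\varepsilon_Z$ are independent.

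For fixed $S$ and $Z$, the right side of (6) increases from $0$ to $1$ in $W$, with derivative at least $1-\tau$. By (5), $S$ is a smooth function of $V$ and $Z$ with bounded derivatives. So (6) expresses $W$ as a function of $V$, $Z$ and $S^*$, with Lipschitz constants $O(\tau)$ in $V$ and $Z$.

This equation, equation (5), and the original equations for $U$ and $Z$ form a second model with the same graph and the same distribution. Every cycle passes through $W$, so the spectral radius of its matrix of Lipschitz constants tends to zero with $\tau$. Manipulating $Z$ to $1/4$ raises the mean of $V$ by $\tau/6$ in the second model and leaves it unchanged in the first.
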